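# A short proof of the Chaudhuri–Perlman bound for the minimum normal mean under the tree-order restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a normal control population and $s$ normal treatment populations with a common variance, where no treatment mean is below the control mean. Chaudhuri and Perlman gave explicit asymptotic lower bounds for the restricted maximum likelihood estimator of the control mean when the control sample size grows at least linearly in $s$, the treatment sample sizes are equal, and the sample size ratios converge. We prove their bound with one application of the Cauchy–Schwarz inequality and the weak law of large numbers. The proof gives a smaller constant and allows unequal treatment sample sizes. For equal treatment sample sizes, a second short argument gives the best possible constant.

## 1. Introduction

For each $s\ge1$, let $\bar X_i\sim N(\mu_i,\sigma^2/n_i)$, $i=0,1,\dots,s$, be independent sample means, subject to the tree-order restriction $\mu_i\ge\mu_0$. The sample sizes depend on $s$, and the treatment means may do so too. We suppress this dependence. The maximum likelihood-based estimator (MLBE) of $\mu_0$ is

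$$
\hat\mu_0=\min_{T\subseteq\{1,\dots,s\}}\frac{n_0\bar X_0+\sum_{i\in T}n_i\bar X_i}{n_0+\sum_{i\in T}n_i}. \tag{1.1}
$$

Lee (1988) showed that its bias tends to $-\infty$ as $s\to\infty$ if the means and sample sizes stay bounded. Cohen and Sackrowitz (2002) proposed an alternative estimator. Chaudhuri and Perlman (2007), cited below as [CP], showed that the MLBE itself is bounded in probability once the control sample is large enough.

To state their result, assume throughout that

$$
\alpha_s:=\frac{n_0}{s}\to\alpha\in(0,\infty],\qquad
\rho_s:=\frac{n_1+\dots+n_s}{n_0}\to\rho\in[0,\infty]. \tag{1.2}
$$

For a constant $b\ge0$, consider the assertion

$$
\lim_{s\to\infty}\Pr\left[-\frac{b}{\sqrt\alpha}-\epsilon\le\frac{\hat\mu_0-\mu_0}{\sigma}\le\epsilon\right]=1
\quad\text{for all }\epsilon>0, \tag{1.3}
$$

where $b/\sqrt\infty=0$. If $\alpha=\infty$ or $b=0$, this says that $\hat\mu_0$ is consistent.

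**Theorem 1.1** ([CP], Theorem 3.4). *If (1.2) holds and $n_1=\dots=n_s$, then (1.3) holds with*

$$
b=\tilde\eta(\rho):=\begin{cases}\dfrac{2\sqrt{\rho\log2}}{2+\rho},&\rho\le2,\\[2ex] \sqrt{\dfrac{\log 2}{2}},&\rho\ge2.\end{cases} \tag{1.4}
$$

Two other versions of the bound appear in [CP]. Their Theorem 3.2 has the constant $\sqrt{2\rho\log2/(2+\rho)}\ge\tilde\eta(\rho)$, so it follows from Theorem 1.1. Their Theorem 3.3 has a constant $\eta(\rho)$ that is smaller for large $\rho$ and tends to $0$ as $\rho\to\infty$.

The proof in [CP] estimates a maximum of Gaussian variables indexed by the $2^s$ subsets in (1.1). I know of no other earlier proof. The closest later work is by Bandyopadhyay and Chaudhuri (2014), who quote the result. Their Lemma 2 bounds $\hat\mu_0$ from below in terms of the smallest treatment sample mean, but that bound diverges when the means are equal, $n_0=s$ and $n_1=\dots=n_s=1$.

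In Section 2 we bound all the subsets at once by a deterministic inequality. This proves Theorem 1.1 with no tail estimate, union bound or Gaussian comparison. In Section 3, which is not needed for Theorem 1.1, we prove (1.3) for equal treatment sample sizes with the least possible constant. That result contains every bound of this form, including the version with $\eta(\rho)$. Section 4 compares the constants. The text of [CP] available to me tabulates $\eta(\rho)$ but omits its definition, and Remark 4.1 explains how this affects the comparison.

## 2. A lower bound for the MLBE

Write $x^+=\max(x,0)$ and set

$$
Z_i=\frac{\sqrt{n_i}\,(\mu_i-\bar X_i)}{\sigma},\qquad w_i=\frac{n_i}{n_0},\qquad w_T=\sum_{i\in T}w_i .
$$

For each $s$, the variables $Z_0,\dots,Z_s$ are i.i.d. $N(0,1)$. Since $\mu_0-\bar X_i\le\sigma Z_i/\sqrt{n_i}$, formula (1.1) gives

$$
\sqrt{\alpha_s}\;\frac{\mu_0-\hat\mu_0}{\sigma}\ \le\ M_s:=\max_T\frac{Z_0+\sum_{i\in T}\sqrt{w_i}\,Z_i}{\sqrt s\,(1+w_T)}, \tag{2.1}
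$$

with equality when all the means are equal.

The upper bound in (1.3) is immediate. Taking $T=\emptyset$ in (1.1) gives $\hat\mu_0\le\bar X_0$, and $\bar X_0\xrightarrow{p}\mu_0$ because $n_0\to\infty$. By (2.1), therefore, (1.3) holds whenever $M_s$ is bounded above by a sequence that converges in probability to $b$.

**Theorem 2.1.** *Assume (1.2), with $n_1,\dots,n_s$ not necessarily equal, and let $r=\min(\rho,1)$. Then (1.3) holds with*

$$
b=\frac{\sqrt{2r}}{2+2r}.
$$

*This constant is at most $\tilde\eta(\rho)$, so Theorem 1.1 follows.*

*Proof.* By the Cauchy–Schwarz inequality, for every $T$,

$$
\sum_{i\in T}\sqrt{w_i}\,Z_i\ \le\ \sum_{i\in T}\sqrt{w_i}\,Z_i^+\ \le\ \sqrt{w_T}\,\Big(\sum_{i=1}^s (Z_i^+)^2\Big)^{1/2}.
$$

The function $\sqrt w/(1+w)$ increases on $[0,1]$ and decreases on $[1,\infty)$, and $w_T\le\rho_s$. Hence, with $r_s=\min(\rho_s,1)$,

$$
M_s\ \le\ \frac{Z_0^+}{\sqrt s}+\frac{\sqrt{r_s}}{1+r_s}\Big(\frac1s\sum_{i=1}^s(Z_i^+)^2\Big)^{1/2}. \tag{2.2}
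$$

By symmetry $E(Z_i^+)^2=\frac12$, so the right side converges in probability to $b$ by the weak law of large numbers. This proves (1.3).

To compare the constants, note that $\log2>\frac12$. If $\rho\le2$, then $r\le\rho\le2r$, so $b\le\sqrt{2\rho}/(2+\rho)\le\tilde\eta(\rho)$. If $\rho\ge2$, then $b=1/\sqrt8<\tilde\eta(\rho)$. $\square$

**Remark 2.1.** Taking expectations in (2.1) and (2.2) and using Jensen's inequality gives a bias bound valid for every $s$ and all sample sizes:

$$
0\ \le\ \frac{\mu_0-E\hat\mu_0}{\sigma}\ \le\ \frac1{\sqrt{2\pi n_0}}+\sqrt{\frac{s}{8n_0}}.
$$

## 3. The sharp bound and the least favorable case

Let $\phi$ be the standard normal density, let $Z\sim N(0,1)$, and put $\Psi(z)=E(Z-z)^+$. This function is positive, continuous and decreasing. Thus for $0<\rho<\infty$ the equation

$$
\kappa=\sqrt\rho\;\Psi(\kappa\sqrt\rho) \tag{3.1}
$$

has a unique root $\kappa(\rho)>0$. Set $\kappa(0)=\kappa(\infty)=0$.

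The next proof combines two standard devices. The first is to compare a maximum of ratios with a fixed level by clearing denominators, as in Dinkelbach (1967) and in the level-set description of isotonic regression (see Jordan, Mühlemann and Ziegel (2019)). The second is to locate the root of a monotone estimating equation by testing fixed levels, as in Huber (1964). The function $\Psi$ and the law of large numbers are also used in Section 4 of [CP], for the Cohen–Sackrowitz estimator.

**Theorem 3.1.** *Assume (1.2) and $n_1=\dots=n_s$.*

*(a) Assertion (1.3) holds with $b=\kappa(\rho)$.*

*(b) If $\mu_0=\mu_1=\dots=\mu_s$ for all $s$, then*

$$
\frac{\hat\mu_0-\mu_0}{\sigma}\xrightarrow{p}-\frac{\kappa(\rho)}{\sqrt\alpha}.
$$

*Consequently, when $\alpha<\infty$, (1.3) holds for all tree-ordered means if and only if $b\ge\kappa(\rho)$.*

*Proof.* By (2.1) and its equality case, it suffices to show that $M_s\xrightarrow{p}\kappa(\rho)$.

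Fix $c>0$. Since $w_i=\rho_s/s$, we have $M_s\le c$ if and only if

$$
\frac{Z_0}{\sqrt s}+\frac1s\sum_{i\in T}\big(\sqrt{\rho_s}\,Z_i-c\rho_s\big)\le c\qquad\text{for every }T.
$$

The sum is largest when $T$ selects the positive terms. So, with $f_s(z)=(\sqrt{\rho_s}\,z-c\rho_s)^+$,

$$
M_s\le c\iff G_s:=\frac{Z_0}{\sqrt s}+\frac1s\sum_{i=1}^sf_s(Z_i)\le c. \tag{3.2}
$$

Completing the square gives $0\le f_s(z)\le z^2/(4c)$. Hence $\operatorname{Var}G_s=O(1/s)$ and, by dominated convergence,

$$
EG_s=Ef_s(Z)\to g(c):=\begin{cases}\sqrt\rho\,\Psi(c\sqrt\rho),&\rho<\infty,\\ 0,&\rho=\infty.\end{cases}
$$

In the second case we used that, for each $z$, $f_s(z)=0$ for all large $s$. By Chebyshev's inequality, $G_s\xrightarrow{p}g(c)$.

Now $g(c)<c$ if $c>\kappa(\rho)$, and $g(c)>c$ if $0<c<\kappa(\rho)$. By (3.2), $\Pr[M_s\le c]$ tends to $1$ in the first case and to $0$ in the second. This proves the claim when $\kappa(\rho)>0$. When $\kappa(\rho)=0$, use in addition that $M_s\ge Z_0/\sqrt s\xrightarrow{p}0$. $\square$

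**Remark 3.1.** For $0<\rho<\infty$, the number $z=\kappa(\rho)\sqrt\rho$ solves $z=\rho\Psi(z)$. It is the standard normal expectile of level $(1+\rho)/(2+\rho)$, in the sense of Newey and Powell (1987). We have

$$
\Psi(z)=\phi(z)\int_0^\infty t\,e^{-zt-t^2/2}\,dt, \tag{3.3}
$$

so $\Psi(z)\sim\phi(z)/z^2$ as $z\to\infty$. Taking logarithms in $\rho=z/\Psi(z)$ gives $\kappa(\rho)\sim\sqrt{2(\log\rho)/\rho}\to0$ as $\rho\to\infty$.

**Remark 3.2.** Under the assumptions of Theorem 3.1, the MLBE is consistent for all tree-ordered means if and only if $\alpha=\infty$ or $\rho=\infty$. (The case $\rho=0$ forces $\alpha=\infty$, since $\alpha_s\rho_s=n_1\ge1$.) Bandyopadhyay and Chaudhuri (2014, Section 2) note that consistency was not known when $n_0=O(s)$ and the treatment sample size is bounded. Part (b) shows that it fails for equal means when $n_0/s$ has a finite positive limit and the treatment sample size is fixed.

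## 4. Comparison with the earlier bounds and simulations

Table 4.1 lists numerical solutions of (3.1) beside the values reported in Table 3.1 of [CP]. The table is not used in any proof. The constant of Theorem 2.1 equals $1/\sqrt8\approx0.3536$ in every row.

**Table 4.1.** Asymptotic lower bounds for $(\hat\mu_0-\mu_0)/\sigma$ when $\alpha=1$. The simulated values are those of [CP], for equal means and $n_0=s=1000$.

| $\rho$ | $-\eta(\rho)$ | $-\tilde\eta(\rho)$ | $-\kappa(\rho)$ | Simulated |
|---:|---:|---:|---:|---:|
| 1 | −0.6316 | −0.5550 | −0.2760 | −0.2764 |
| 2 | −0.6387 | −0.5887 | −0.3085 | −0.3088 |
| 3 | −0.6188 | −0.5887 | −0.3171 | −0.3170 |
| 4 | −0.5961 | −0.5887 | −0.3180 | −0.3179 |
| 5 | −0.5747 | −0.5887 | −0.3160 | −0.3161 |
| 10 | −0.4951 | −0.5887 | −0.2964 | −0.2965 |
| 50 | −0.3046 | −0.5887 | −0.2110 | −0.2110 |
| 100 | −0.2382 | −0.5887 | −0.1724 | −0.1726 |
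| 500 | −0.1281 | −0.5887 | −0.0998 | −0.1000 |
| 1000 | −0.0966 | −0.5887 | −0.0770 | −0.0774 |
| 5000 | −0.0491 | −0.5887 | −0.0408 | −0.0418 |

**Remark 4.1.** Since $\kappa(\rho)$ is optimal, Theorem 3.1 is at least as strong as the bound in Theorem 3.3 of [CP], whatever the formula for $\eta$. A direct comparison is also short. All eleven tabulated values of $\eta(\rho)$ agree, to within $10^{-4}$, with the unique positive root $x=\eta_*(\rho)$ of

$$
\Big(1+\frac1{2\rho}\Big)x^2=\log\big(1+e^{-\rho x^2/2}\big). \tag{4.1}
$$

The identification of $\eta$ with $\eta_*$ is my inference from the table, and none of the theorems above depends on it.

To prove that $\kappa(\rho)<\eta_*(\rho)$ for all $0<\rho<\infty$, put $\kappa=\kappa(\rho)$ and $z=\kappa\sqrt\rho$. By (3.3), $\Psi(z)\le\phi(z)\min(1,z^{-2})$, so both $z\Psi(z)$ and $\Psi(z)^2$ are at most $\phi(z)$. By (3.1),

$$
\Big(1+\frac1{2\rho}\Big)\kappa^2=z\Psi(z)+\tfrac12\Psi(z)^2\le\tfrac32\phi(z)<e^{-z^2/2}\log2\le\log\big(1+e^{-\rho\kappa^2/2}\big).
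$$

Here we used $3/(2\sqrt{2\pi})<0.6<\log2$ and the concavity of $\log(1+u)$ on $[0,1]$. The left side of (4.1) increases in $x>0$ and the right side decreases, so $\kappa<\eta_*(\rho)$.

## References

Bandyopadhyay, A. and Chaudhuri, S. (2014). Variance estimation for tree order restricted models. arXiv:1202.3570v2.

[CP] Chaudhuri, S. and Perlman, M. D. (2007). Consistent estimation of the minimum normal mean under the tree-order restriction. *J. Statist. Plann. Inference* **137**, 3317–3335. Theorem and table numbers refer to the manuscript version.

Cohen, A. and Sackrowitz, H. B. (2002). Inference for the model of several treatments and a control. *J. Statist. Plann. Inference* **107**, 89–101.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Sci.* **13**, 492–498.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

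Jordan, A. I., Mühlemann, A. and Ziegel, J. F. (2019). Optimal solutions to the isotonic regression problem. arXiv:1904.04761.

Lee, C. I. C. (1988). Quadratic loss of order restricted estimators for treatment means with a control. *Ann. Statist.* **16**, 751–758.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* **55**, 819–847.
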